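# Economies of Scale and Diseconomies of Scope in Data: Gaussian Prediction with Unknown Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian model of Colla Rizzi (2025), observations have decreasing returns and covariates have increasing returns. We ask whether these laws survive when the firm must learn the joint distribution of its covariates from the data it buys. We draw each covariate in the same way as the target, as an unknown, noiseless Gaussian combination of many latent traits. We then compute the limiting Bayes value of a dataset with $n$ observations and $k$ covariates per trait. Both laws can reverse, and over whole ranges. If $k\ge1$, value per observation rises strictly with $n$ until prediction is perfect. If $n\le1/2$, value per covariate falls strictly with $k$, for all $k$. The statements with $n$ and $k$ exchanged also hold. For the first observations, returns switch from decreasing to increasing at $k=(\sqrt5-1)/2$. Among rectangular datasets with a given number of entries, a square one is the most valuable. As a result, demand for observations can be all-or-nothing, and the surplus from aggregating covariates can be negative.

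## 1 Introduction

A dataset is a table, and the economics of data treats its two sides differently. Rows are thought to have diminishing returns, which limits the advantage of firms with many users. Columns are thought to have economies of scope, which favors firms that know many things about each user.

Colla Rizzi (2025) derives both laws from one model. A target depends linearly on $Z$ independent traits. The firm observes a fraction $k<1$ of them for $nZ$ individuals. With the variance of the target normalized to one, the value of the data tends to

$$V^{\rm known}(n,k)=\tfrac12\Big(1+n-\sqrt{(1+n)^2-4nk}\Big),$$

which is concave in $n$ and convex in $k$ (his Theorem 3 and Corollaries 6 and 7).

Why should rows and columns obey opposite laws? Consider a streaming service that predicts one user's rating of one film. Its observations are other users and its covariates are ratings of other films. Transposing the table gives a problem of the same kind. The model breaks this symmetry by telling the firm how the covariates are jointly distributed, while leaving it to learn how they relate to the target.

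We remove that information. Each covariate, like the target, loads on the traits with unknown Gaussian coefficients, and there is no measurement error. We say that there are *economies of scale* where value per observation increases with $n$, and *economies of scope* where value per covariate increases with $k$. As $Z\to\infty$, we obtain three findings.

1. **Wide data have economies of scale.** For $k\ge1$, value per observation increases strictly from $k/(1+k)$ to $1$ as $n$ goes from $0$ to $1$. For $k\le1/2$ it decreases strictly for all $n$. Near $n=0$, the direction changes at $k=(\sqrt5-1)/2$.
2. **Small samples have diseconomies of scope.** The value is symmetric in $n$ and $k$. So for $n\le1/2$, value per covariate decreases strictly for all $k$.
3. **Balanced data are best.** For fixed $nk$, the value is nonincreasing in $n+k$. With known loadings, the widest table is best.

We give two applications.

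- **Demand for data.** When $k>(\sqrt5-1)/2$, a monopolist facing a constant price per observation has a minimum efficient scale. When $k\ge1$, it buys nothing or enough to predict perfectly.
- **Data aggregation.** The surplus from merging brokers' covariates is always positive with known loadings. Here it is negative whenever $n\le1/2$.

Section 2 reviews related work. Section 3 sets up the model and computes the value of data. Section 4 derives the laws of returns, Section 5 applies them, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Relevant Literature

**The Value of Data.** Bajari et al. (2019), Carballa Smichowski et al. (2022) and Schaefer and Sapi (2023) measure returns to observations and covariates. Colla Rizzi (2025) supplies the theory on which we build. Radner and Stiglitz (1984) and Chade and Schlee (2002) obtain a nonconcave value of information because its marginal value at zero vanishes. Here the first observation has positive marginal value, and economies of scale can persist until all uncertainty is gone.

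**Random Features and Spectral Filters.** Our data-generating process is the isotropic case of the model of Maloney, Roberts and Sully (2022). They compute the risk of ridgeless regression, identify the duality between samples and features, and argue for scaling the two together. Zhang (2024) extends the calculation and the duality to any ridge penalty. The symmetry and the risk of a single ridge regression are therefore known. Lu, Goodhill and Hu (2026) and Stark, Köstenberger and Dörnemann (2026) study optimality within the class of spectral filters. The value of data is defined by the best of all predictors, and a single ridge regression can fall far short of it (Proposition 1). Our main contribution is to prove global laws of returns for this value.

**Bayesian Statistics and Random Matrix Theory.** The shrinkage function in Lemma 2 is that of Ledoit and Péché (2011). Bayes optimality of spectral estimators in matrix denoising is studied by Maillard et al. (2022) and Semerjian (2024). We prove directly the version needed to predict an unobserved entry. Our comparative statics use the order on positive kernels of Aronszajn (1950), and decompositions of the kind used in Pick interpolation (Agler and McCarthy, 2002).

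## 3 A Model of Prediction with Unknown Loadings

### 3.1 Setup

**Data-Generating Process.** Individual $i$ has latent traits $z_i\sim\mathcal N(0,I_Z/Z)$. Her target and her covariates are

$$y_i=\beta'z_i,\qquad x_{ij}=\beta_j'z_i,\quad j=1,\dots,\lfloor kZ\rfloor .$$

The loadings $\beta,\beta_1,\beta_2,\dots$ are $\mathcal N(0,I_Z)$. All traits and loadings are independent and unobserved.

**Data.** A decision-maker $M$ observes $(x_i,y_i)$ for $i=1,\dots,\lfloor nZ\rfloor$, and the covariates $x_0$ of one target individual. It has no other data.

**Prediction Problem.** $M$ predicts $y_0$ under quadratic loss. The prior variance of $y_0$ is one, so the value of the data is

$$V_Z(n,k)=1-\mathbb E\,\mathbb V[\,y_0\mid\text{data}\,].$$

If $k<1$ and the $\beta_j$ were known, rotating the traits and whitening the covariates would give the model of Colla Rizzi (2025, Section 4). For $k<1$, the only difference is therefore that $M$ does not know the covariance of its covariates.

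### 3.2 The Value of Data

Let $s=1+n+k$, and suppose $\min(n,k)<1$. For $v,v'\in I=(0,\min(n,k))$, define

$$\Delta=nk-vv'(s-v-v'),$$

$$\mathcal R=\frac{nk(1-v)(1-v')}{\Delta},\qquad \mathcal H=\frac{n(1+n-v-v')(1+k-v-v')}{\Delta}.$$

For a symmetric kernel $F$ on $I$, write

$$\langle F\rangle=\inf\Big\{\sum_{i,j}\alpha_i\alpha_jF(v_i,v_j):\ \sum_i\alpha_i=1\Big\}.$$

The infimum is over finitely many points $v_i\in I$ and real weights $\alpha_i$.

**Theorem 1 (Value of Data).** *For all $n,k>0$, $V_Z(n,k)$ converges to a limit $V(n,k)=V(k,n)$. If $\min(n,k)\ge1$, then $V=1$. If $\min(n,k)<1$, then*

$$\frac1{1-V}=\frac1{2\pi nk}\int_{r_-}^{r_+}\frac{2r^3-sr^2+nk}{(r-n)^2(r-k)^2}\sqrt{\frac{4nk}{r}-(r-s)^2}\;dr,\tag{1}$$

*where $r_-<r_+$ are the two largest roots of $r(r-s)^2=4nk$. On this region $V$ is real-analytic, and*

$$1-V=\langle\mathcal R\rangle,\qquad \frac nV=\langle\mathcal H\rangle .\tag{2}$$

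*Both infima are unchanged if the points are confined to a nonempty open subinterval of $I$.*

Each $v$ indexes a ridge regression with $vZ$ effective degrees of freedom, and $\mathcal R(v,v')$ is the limiting covariance of the errors of two such regressions. Thus (2) says that $M$ approaches the Bayes value by holding a portfolio of ridge regressions. We compare two datasets by converting each portfolio for one into a better portfolio for the other.

**Proposition 1 (Critical Mass).** *As $\varepsilon\downarrow0$,*

$$\frac1{1-V(1-\varepsilon,1-\varepsilon)}=\frac{3\sqrt3}{2\pi}\log\frac1\varepsilon+O(1).$$

*For $n,k<1$, every single ridge regression with a fixed positive penalty has limiting value below $2/3$.*

Prediction becomes perfect at $n=k=1$, but the error vanishes only logarithmically on the way there. The last rows and columns carry a disproportionate share of the value.

## 4 Returns to Scale and Scope

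### 4.1 Across-individual Learning

**Theorem 2 (Returns to Scale).**

1. *If $k\ge1$, then $V(n,k)/n$ increases strictly and continuously on $(0,1]$, from $k/(1+k)$ to $1$.*
2. *If $k\le1/2$, then $V(n,k)/n$ decreases strictly on $(0,\infty)$.*
3. *For every fixed $k>0$, as $n\downarrow0$,*

$$V(n,k)=\frac{k}{1+k}\,n+\frac{k(k^2+k-1)}{(1+k)^4}\,n^2+O(n^3).\tag{3}$$

*The quadratic coefficient is positive exactly when $k>k^*=(\sqrt5-1)/2$. For $k^*<k<1$, $V(n,k)/n$ attains a maximum above $k/(1+k)$ at a positive, finite $n$.*

The intuition is that an observation teaches two things: how the covariates correlate with the target, and how they overlap with each other. Knowing the overlaps keeps $M$ from counting the same evidence twice. This is useful only once there is evidence to count, so observations complement each other. The overlaps grow with $k$. For $k>k^*$, this complementarity initially outweighs the usual diminishing returns to estimation.

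### 4.2 Within-individual Learning

Symmetry turns Theorem 2 into a statement about covariates.

**Corollary 1 (Returns to Scope).** *If $n\le1/2$, then $V(n,k)/k$ decreases strictly on $(0,\infty)$. If $n\ge1$, it increases strictly on $(0,1]$. For small $k$, it is above its initial level $n/(1+n)$ if $n>k^*$, and below it if $n<k^*$.*

A new covariate still removes omitted-variable noise, which is the force behind economies of scope in Colla Rizzi (2025). It also overlaps with the old covariates in ways that a small sample cannot resolve.

### 4.3 The Shape of a Dataset

**Theorem 3 (Square Data).** *If $nk=\tilde n\tilde k$ and $n+k\le\tilde n+\tilde k$, then $V(n,k)\ge V(\tilde n,\tilde k)$.*

A firm that pays per entry should therefore choose $n=k$. By contrast, $V^{\rm known}$ is decreasing in $n$ at fixed $nk$, so it favors the widest table.

## 5 Applications

### 5.1 A Monopoly Problem

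As in Colla Rizzi (2025, Section 5.1), a monopolist earns $tV(n,k)$, with $t>0$, and pays $c>0$ per unit of $n$. We hold $k$ fixed.

**Proposition 2.**

1. *If $k\le1/2$, the firm buys data if and only if $c<tk/(1+k)$. Its demand tends to zero as $c$ rises to that price.*
2. *If $k^*<k<1$, the choke price exceeds $tk/(1+k)$. Below the choke price, demand is bounded away from zero.*
3. *If $k\ge1$, the firm buys $n=1$ when $c<t$ and nothing when $c>t$.*

*Proof.* Profit is $n(tV/n-c)$, so the choke price is $\bar c=t\sup_nV/n$. Any positive purchase satisfies $tV/n\ge c$, and Theorem 2 gives the first claim. In the other cases the supremum is attained at some $n^*>0$. For $c<\bar c$, every $n<n^*$ earns at most $n(\bar c-c)$, which is less than the profit at $n^*$. For $k\ge1$ we have $n^*=1$ and $\bar c=t$, and further data add nothing. ∎

When $tk/(1+k)<c<\bar c$, a small pilot loses money although entry at scale is profitable. The barrier arises without any fixed cost.

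### 5.2 Data Aggregation

Colla Rizzi (2025, Section 6.1) defines the surplus from aggregating $k$ covariates, split equally among $D\ge2$ brokers, as $V(n,k)-D\,V(n,k/D)$. Convexity makes it positive with known loadings.

**Proposition 3.** *The aggregation surplus is negative if $n\le1/2$. It is positive if $n\ge1$ and $k\le1$. For two or more samples of sizes $n_i>0$ on the same covariates, $V(\sum_in_i,k)-\sum_iV(n_i,k)$ is negative if $k\le1/2$. It is positive if $k\ge1$ and $\sum_in_i\le1$.*

*Proof.* Write each value as size times average value, and apply Theorem 2 and Corollary 1. ∎

Merged data always predict at least as well as any of their parts. Whether they are worth more than the sum of the parts depends on the dimension that the parties have in common.

## 6 Conclusion

The opposite laws for observations and covariates in the Gaussian model depend on the firm knowing the distribution of its covariates. When it does not, the two dimensions obey the same law. Each has economies, up to the critical mass, when the other is at least $1$, and diseconomies when the other is at most $1/2$.

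The results assume isotropic Gaussian traits, no measurement error and no separate stock of unlabeled data. The global statements concern average value, and we do not prove that marginal value is monotone. For $1/2<k<1$ we determine the behavior near $n=0$, but not the full shape of $V/n$. In particular, we leave open whether part 2 of Theorem 2 extends to all $k\le k^*$.

## Appendix

### A. Proof of Theorem 1

Let $N=\lfloor nZ\rfloor+1$ and $K=\lfloor kZ\rfloor$. Let $A$ have rows $z_0',\dots,z_{N-1}'$ and let $B$ have columns $\beta_1,\dots,\beta_K$. Put $X=AB$, $y=A\beta$ and $W=[X\ y]$. A subscript $L$ removes row $0$. Ridge regression with penalty $\gamma>0$ predicts $x_0'(X_L'X_L+\gamma ZI)^{-1}X_L'y_L$.

Up to scale, $W$ is a product of two independent standard Gaussian matrices, and $M$ sees all of it but one corner. Transposition exchanges $n$ and $k$ and leaves the ridge prediction unchanged. This proves symmetry.

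If $n,k\ge1$, then $A_L$ and $B$ have rank $Z$, and $y_0=x_0'X_L^+y_L$ almost surely. So from now on we may assume $k<1$.

Put $C=B'B/Z$, $S=X'X/Z$ and $G=XX'/Z$. Given $B$, the rows of $X$ are independent $\mathcal N(0,C)$. Let $\lambda_i$ be the eigenvalues of $S$. We use three standard facts.

- The operator norms of $A$, $C$ and $C^{-1}$ have bounded moments of each order as $Z\to\infty$. This supplies all uniform integrability below.
- The measure $Z^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to a compactly supported limit. Let $\rho$ be the restriction of the limit to $(0,\infty)$. Then $w(z)=\int\lambda(z-\lambda)^{-1}d\rho$ satisfies
$$zw=(1+w)(n+w)(k+w).\tag{4}$$
It extends continuously from the upper half-plane to $(0,\infty)$, and $\rho$ has density $|\operatorname{Im}w|/(\pi\lambda)$ (Silverstein, 1995; Silverstein and Choi, 1995; Müller, 2002).
- Suppose a symmetric random matrix of growing size has an orthogonally invariant law and a norm with bounded moments. Then a given diagonal entry differs from the normalized trace by $o(1)$ in every $L^p$.

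#### A.1 The spectrum

**Lemma 1.** *The measure $\rho$ has mass $\min(n,k)$. Its support $[\lambda_-,\lambda_+]$ is the image of $[r_-,r_+]$ under the increasing map*

$$\lambda(r)=(r-1)(r-n)(r-k)/r .$$

*There, $2\operatorname{Re}w=r-s$ and $|w|^2=nk/r$. Moreover $r_-\ge1$ and $r_->\max(n,k)$.*

*Proof.* The mass is at most $\min(n,k)$ by rank. Letting $z\uparrow0$ in (4) shows that it belongs to $\{1,n,k\}$, so it equals $\min(n,k)$.

The function $r(r-s)^2$ is unimodal on $(0,s)$, with maximum $4s^3/27>4nk$. So $r(r-s)^2=4nk$ has roots $0<r_0<r_-<s<r_+$. For any ordering $(a,b,c)$ of $(1,n,k)$,

$$a(a-s)^2-4nk=a(b-c)^2\ge0 .$$

Hence $1,n,k\in[r_0,r_-]$. The inequality is strict for $a=n$, and $k<1$, so $r_->\max(n,k)$.

At $z=\lambda>0$, suppose the cubic (4) has non-real roots $\zeta,\bar\zeta$ and a real root $-r$. Then $\lambda=\lambda(r)$, $2\operatorname{Re}\zeta=r-s$ and $|\zeta|^2=nk/r$. This occurs exactly when $r>0$ and $r(r-s)^2<4nk$. Since $\lambda(r)<0$ on $(0,r_0)$, it occurs exactly for $r\in(r_-,r_+)$, where $\lambda(r)$ is increasing.

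On that interval the three roots are distinct. By continuity, $w$ is real throughout or non-real throughout. It is non-real because $\rho\ne0$. ∎

On the support, define

$$\psi(\lambda)=\frac{r-1}{\lambda}=\frac r{(r-n)(r-k)},$$

and extend $\psi$ continuously by constants. Put $\phi(\lambda)=1-k+\min(\lambda,\lambda_+)\psi(\lambda)$ for $\lambda\ge0$. This function is continuous, bounded, and at least $1-k$. Let $\mu$ be the limiting spectral law of $G$. It equals $\rho/n$ plus a possible atom at zero.

#### A.2 The posterior precision matrix

**Lemma 2.** *The matrix $\Omega=\mathbb E[C^{-1}\mid X]$ is diagonal in an eigenbasis of $S$. Its eigenvalues $\omega_i$ satisfy*

$$Z^{-1}\,\mathbb E\sum_i\lambda_i^j\,(\omega_i-\psi(\lambda_i))^2\to0,\qquad j=1,2 .$$

*Proof. Step 1: monotonicity.* The likelihood of $C$ is proportional to $(\det C)^{-N/2}\exp(-\tfrac Z2\operatorname{tr}C^{-1}S)$, and the prior is orthogonally invariant. Thus $\Omega$ depends only on $S$, and $\Omega(OSO')=O\Omega(S)O'$ for orthogonal $O$. Reflections in eigenvectors of $S$ give the first claim.

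Let $\tilde S$ be $S$ with $\lambda_i$ and $\lambda_j$ exchanged. The two Kullback–Leibler divergences between the posteriors at $S$ and $\tilde S$ sum to

$$-\tfrac Z2\operatorname{tr}\big[(\Omega(S)-\Omega(\tilde S))(S-\tilde S)\big]=-Z(\omega_i-\omega_j)(\lambda_i-\lambda_j).$$

This is nonnegative, so $\omega_i$ is nonincreasing in $\lambda_i$.

*Step 2: averages.* For an integer $p\ge0$, let $F(X)=XS^p$. Stein's (1981) identity, applied given $C$, yields

$$\mathbb E\big(\operatorname{tr}C^{-1}X'F-\operatorname{div}F\big)^2=\mathbb E\big[\operatorname{tr}FC^{-1}F'+\operatorname{tr}(DF)^2\big]=O(Z^2).$$

Here the Jacobian $DF$ acts on a space of dimension $NK$ and has norm at most $(2p+1)\|S\|^p$. Direct differentiation gives

$$\operatorname{div}F=\sum_{l=0}^p\operatorname{tr}G^l\operatorname{tr}S^{p-l}+p\operatorname{tr}S^p .$$

Condition on $X$. The $p$-th moment of $\nu_Z=Z^{-1}\sum_i\lambda_i\omega_i\delta_{\lambda_i}$ is then $Z^{-2}\operatorname{div}F+o(1)$ in $L^2$. It converges to the coefficient of $z^{-p}$ in $(n+w)(k+w)$.

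Hence $\nu_Z$ converges weakly in probability to a compactly supported measure $\nu$ on $[0,\infty)$, with

$$\int\frac{d\nu}{z-\lambda}=\frac{(n+w)(k+w)}z=\frac w{1+w}.\tag{5}$$

This stays bounded as $z\uparrow0$, so $\nu$ has no atom at zero. Stieltjes inversion and Lemma 1 give

$$d\nu=(n+k+2\operatorname{Re}w)\,d\rho=(r-1)\,d\rho=\lambda\psi\,d\rho .$$

*Step 3: individual eigenvalues.* Cut a compact subinterval of $(\lambda_-,\lambda_+)$ into short intervals. By Step 2, the $\lambda$-weighted average of $\omega_i$ on each one converges to the corresponding average of $\psi$. By Step 1, each $\omega_i$ lies between the averages on the two neighboring intervals. So $\omega_i-\psi(\lambda_i)\to0$ in probability, uniformly on compact subintervals.

The limit of $Z^{-1}\mathbb E\sum\lambda_i$ over the remaining eigenvalues can be made arbitrarily small. Cauchy–Schwarz and the moment bounds control their contribution. ∎

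#### A.3 The Bayes risk

Split $AA'$ along the column space of $B$ and its complement. The first part is $XC^{-1}X'/Z$. Given $B$, the second is independent of $X$ and has mean $(1-K/Z)I$. Therefore

$$\Gamma:=\mathbb E[yy'\mid X]=(1-K/Z)I+X\Omega X'/Z .$$

This matrix commutes with $G$ and is at least $(1-k)I$. By Lemma 2,

$$\mathbb E\|\Gamma-\phi(G)\|_F^2=o(Z).\tag{6}$$

Let $C_+,S_+,\Omega_+$ be defined from $W$ as $C,S,\Omega$ are from $X$. Given $X$ and all loadings, $y$ is $\mathcal N(Xb,\sigma^2I)$ for some $b$ and $\sigma$. The last column of $WC_+^{-1}$ is $(y-Xb)/\sigma^2$. Its conditional mean given $W$ is the last column $\eta$ of $W\Omega_+$. It follows that

$$\mathbb E[\eta y'\mid X]=I,\qquad\mathbb E[\eta_0\mid X,y_L]=0.\tag{7}$$

**Lemma 3.** $\mathbb E\|\eta-\phi(G)^{-1}y\|^2=o(Z)$.

*Proof.* Let $q$ be a polynomial. Lemma 2 applies to $W$, whose columns are exchangeable. The last column of $Wq(S_+)$ is $q(WW'/Z)y$. Hence

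$$Z^{-1}\,\mathbb E\|\eta-q(WW'/Z)y\|^2\to k^{-1}\int\lambda(\psi-q)^2d\rho.\tag{8}$$

Next,

$$(WW'/Z)^{p+1}y=G\,(WW'/Z)^py+(S_+^{p+1})_{K+1,K+1}\;y,$$

and the scalar in the last term converges to a constant. By induction there is a deterministic polynomial $\tilde q$ with $\mathbb E\|q(WW'/Z)y-\tilde q(G)y\|^2=o(Z)$.

By (7), $\eta-\Gamma^{-1}y$ is orthogonal in $L^2$ to every vector $T(X)y$, where $T(X)$ is a matrix. So $\Gamma^{-1}y$ is at least as close to $\eta$ as $\tilde q(G)y$ is. The limit in (8) can be made arbitrarily small, so $\mathbb E\|\eta-\Gamma^{-1}y\|^2=o(Z)$. Finally, by (6),

$$\mathbb E\|(\Gamma^{-1}-\phi(G)^{-1})y\|^2=\mathbb E\operatorname{tr}\big[(\Gamma-\phi(G))^2\Gamma^{-1}\phi(G)^{-2}\big]=o(Z).\qquad∎$$

Let $\theta$ be one of the functions $1$, $1/\phi$ or $\theta_\gamma(\lambda)=1/(\lambda+\gamma)$. Put

$$e_\theta=(\theta(G)y)_0\,/\,\theta(G)_{00}.$$

This is $y_0$ minus a function of the data, so it is the error of a predictor. By block inversion, $\theta_\gamma$ gives ridge regression.

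The denominator converges to $\int\theta\,d\mu$, and its reciprocal has bounded moments. So does the numerator, which is Gaussian given $A$ and $B$. Exchangeability of the rows and (6) give

$$\mathbb E[e_\theta e_{\tilde\theta}]\to\frac{\int\theta\tilde\theta\phi\,d\mu}{\int\theta\,d\mu\int\tilde\theta\,d\mu}.\tag{9}$$

Take $\theta=1/\phi$ and let $J=\int\phi^{-1}d\mu$. Then $\mathbb Ee_\theta^2\to1/J$. By Lemma 3 and exchangeability, $e_\theta=\eta_0/J+o(1)$ in $L^2$. By (7), $\mathbb E[e_\theta\mid X,y_L]\to0$ in $L^2$. So this predictor differs from the posterior mean by $o(1)$ in $L^2$, and $V_Z\to V=1-1/J$.

We also have $\mathbb E\eta_0^2\to J$. Taking $q=0$ in (8) gives $J=(nk)^{-1}\int\lambda\psi^2d\rho$. Now substitute Lemma 1 and $r^2\lambda'(r)=2r^3-sr^2+nk$ to obtain (1).

For analyticity, set $r=\frac{r_++r_-}2+\frac{r_+-r_-}2\cos t$ in (1). The roots $r_0,r_\pm$ are simple and the poles lie off $[r_-,r_+]$. So the new integrand is analytic in $(n,k)$, uniformly in $t\in[0,\pi]$.

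#### A.4 Portfolios of ridge regressions

Put $v=-w(-\gamma)$. It decreases from $\min(n,k)$ to $0$ as $\gamma$ goes from $0$ to $\infty$. By (4),

$$\gamma=\frac{(1-v)(n-v)(k-v)}v,\qquad \gamma(v')-\gamma(v)=\frac{(v-v')\,\Delta}{vv'}.$$

In particular $\Delta(v,v)=-v^2\,d\gamma/dv>0$. Using (5),

$$\int\theta_\gamma\,d\mu=\frac{n-v}{n\gamma}=\frac v{n(1-v)(k-v)},$$

$$\int\theta_\gamma\phi\,d\mu=(1-k)\int\theta_\gamma\,d\mu+\frac v{n(1-v)}=\frac v{n(k-v)}.$$

Insert these in (9), with $\theta_\gamma\theta_{\tilde\gamma}=(\theta_\gamma-\theta_{\tilde\gamma})/(\tilde\gamma-\gamma)$, and use continuity when $\gamma=\tilde\gamma$. The ridge errors $e_v$ satisfy

$$\mathbb E[e_ve_{v'}]\to\mathcal R(v,v'),\qquad\mathbb E[e_vy_0]\to1-v.$$

As $\gamma$ ranges over an open interval, the $\theta_\gamma$ span a dense subspace of $C[0,\lambda_+]$. Indeed, a signed measure annihilating them has zero Stieltjes transform. By (9) and Cauchy–Schwarz,

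$$\langle\mathcal R\rangle=\inf\Big\{\int\theta^2\phi\,d\mu:\ \theta\in C[0,\lambda_+],\ \int\theta\,d\mu=1\Big\}=\frac1J .$$

The ridge predictions $\hat y_v=y_0-e_v$ satisfy $\mathbb E[\hat y_vy_0]\to v$ and

$$\mathbb E[\hat y_v\hat y_{v'}]\to\mathcal R-1+v+v'=vv'\,\mathcal H/n .$$

So the predictor $\sum_ic_i\hat y_{v_i}/v_i$ has limiting value $2\sum_ic_i-n^{-1}\sum_{i,j}c_ic_j\mathcal H(v_i,v_j)$. The supremum of these values is $V$, because these predictors include all portfolios. Optimizing the scale of $c$ gives $V=n/\langle\mathcal H\rangle$. ∎

### B. Proofs of the Laws of Returns

Write $F\succeq0$ if every matrix $(F(v_i,v_j))$ is positive semidefinite. Products of kernels are pointwise. We use three rules.

- Products of positive kernels are positive (Schur's theorem).
- If $F\succeq\tilde F$, then $\langle F\rangle\ge\langle\tilde F\rangle$.
- The Cauchy kernel $1/(c+x+x')=\int_0^\infty e^{-ct}e^{-xt}e^{-x't}dt$ is positive on $x>-c/2$. It decreases with $c$ in the order $\succeq$.

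Throughout this part, $r=s-v-v'$.

**Lemma 4.** *On $I$, the kernels $1/\Delta$, $(r-1)/\Delta$, $(r-n)/\Delta$ and $(r-k)/\Delta$ are positive. Moreover $\Delta>0$ and $\mathcal H=\sum_{j\ge0}\Lambda^j$, where*

$$\Lambda=\frac{(n-v)(n-v')}{n(r-k)}+\frac{(1-v)(1-v')}{(r-k)(r-n)}\succeq0 .$$

*Proof.* For any ordering $(a,b,c)$ of $(1,n,k)$, expanding shows that

$$\Delta=a(r-a)(r-c)-(a-v)(a-v')(r-a)-a(b-v)(b-v').$$

Thus $\Delta=a(r-a)(r-c)(1-\Lambda_{abc})$, where

$$\Lambda_{abc}=\frac{(a-v)(a-v')}{a(r-c)}+\frac{(b-v)(b-v')}{(r-c)(r-a)} .$$

Both $1/(r-a)$ and $1/(r-c)$ are Cauchy kernels in $-v$, so $\Lambda_{abc}\succeq0$. Its diagonal is below one because $\Delta(v,v)>0$. Hence $|\Lambda_{abc}|<1$ everywhere, $\Delta>0$, and

$$a(r-a)(r-c)/\Delta=\sum_{j\ge0}\Lambda_{abc}^j\succeq0 .$$

Multiplying by one or both Cauchy kernels gives the first claim. The ordering $(n,1,k)$ gives the formula for $\mathcal H$. ∎

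In particular $\mathcal H\succeq1$, so $V\le n$. By symmetry, $V\le\min(n,k)$.

For parts 2 and 3 of Theorem 2 we put $v=nu$ and write

$$\kappa=1+k,\qquad\Sigma=u+u',\qquad\Pi=uu',\qquad Y=(1-u)(1-u'),$$

$$P=r-k=1+n-n\Sigma,\qquad Q=r-n=\kappa-n\Sigma,\qquad d=\Delta/n=k-n\Pi r .$$

Then $\mathcal H=PQ/d$.

#### Proof of Theorem 2, part 3

Let $n<\min(1,k)$, so that $u$ ranges over $(0,1)$. At a single point $u=u'$,

$$\mathcal H=\frac\kappa k\Big[1+n\Big(1-\frac{2(k+2)}\kappa u+\frac\kappa ku^2\Big)+O(n^2)\Big].$$

At $u=k(k+2)/\kappa^2$ the inner bracket equals $(1-k-k^2)/\kappa^3$. Since $V\ge n/\mathcal H$ there, $V$ is at least the right side of (3).

For the reverse inequality, use the identities

$$d=(1-n\Pi)(k-n\Pi)-n^2\Pi Y,\qquad(1-nu)(1-nu')=(1-n)(1-n\Pi)+nY .$$

They give

$$\mathcal R=\Big(1-n+\frac{nY}{1-n\Pi}\Big)\Big(1-\frac{n\Pi}k-\frac{n^2\Pi Y}{k(1-n\Pi)}\Big)^{-1}.$$

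This is a convergent power series with nonnegative coefficients in the positive kernels $\Pi$ and $Y$. Keeping the terms of degree at most two,

$$\mathcal R\succeq1-n+nY+\frac{n(1-n)}k\Pi+n^2\Pi\Big(\frac{1-n}{k^2}\Pi+\frac{k+2-n}kY\Big).$$

For $a,b>0$,

$$a\Pi+bY-\frac{ab}{a+b}=(a+b)\Big(u-\frac b{a+b}\Big)\Big(u'-\frac b{a+b}\Big)\succeq0 .$$

Apply this to the last bracket. We get $\mathcal R\succeq1-n+nY+a\Pi$, with

$$a=\frac nk+n^2\,\frac{1-k-k^2}{k\kappa^2}+O(n^3).$$

Applying it once more,

$$1-V\ge1-n+\frac{an}{a+n}=1-\frac{nk}\kappa+n^2\,\frac{k(1-k-k^2)}{\kappa^4}+O(n^3).$$

This proves (3). For $k^*<k<1$, the continuous function $V/n$ exceeds $k/\kappa$ for small $n$ and tends to zero at infinity. So it has an interior maximum. ∎

#### Proof of Theorem 2, part 1

Let $n<1\le k$. Change variables to $\tau=(n-v)/(1-n)$. Its range $(0,n/(1-n))$ grows with $n$. The kernel of Lemma 4 becomes

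$$\Lambda=\frac1{1+\tau+\tau'}\left[\frac{1-n}n\,\tau\tau'+\frac{(1+\tau)(1+\tau')}{\frac{k-1}{1-n}+2+\tau+\tau'}\right].$$

As $n$ rises, $(1-n)/n$ falls, and $(k-1)/(1-n)$ does not fall because $k\ge1$. So at fixed $\tau,\tau'$ the positive kernel $\Lambda$ decreases in the order $\succeq$. By Schur's theorem so does each power $\Lambda^j$, and hence so does $\mathcal H$. Therefore $n/V=\langle\mathcal H\rangle$ is nonincreasing.

The function $V/n$ is analytic on $(0,1)$ and is not constant, by (3). So it is strictly increasing.

It remains to show that $V/n\to1=V(1,k)$ as $n\uparrow1$. For $k>1$, letting $\tau=\tau'\downarrow0$ gives $V/n\ge(k-n)/(1+k-2n)\to1$. For $k=1$, extra covariates cannot lower the value, so $V(n,1)\ge V(n,n)\to1$ by Proposition 1, proved below. ∎

#### Proof of Theorem 2, part 2

Let $k\le1/2$. We show that $\partial_n\mathcal H\succeq0$ at fixed $u,u'$. Using $n\,\partial_nP=P-1$ and $n\,\partial_nQ=Q-\kappa$, we find

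$$\partial_n\mathcal H=\frac U{d^2},\qquad U=\Pi PQ+kYQ+(n\kappa\Pi-k\Sigma)P .$$

By Lemma 4, the kernels $1/d$, $P/d$ and $Q/d$ are positive. So is

$$\frac{k-n\Pi}d=1+n\Pi\,\frac{r-1}d .\tag{10}$$

*Step 1: reduction to a polynomial kernel.* Put $m=1-k\max(n-k,0)/n$, which lies in $(0,1]$. Define

$$F=km-2k\Sigma+\Pi\big(\kappa(1+n)+\max(n,k)-n\Sigma\big).$$

If $n\le k$, then $Q=P+(k-n)$ gives

$$\frac UP=F+k(k-n)\frac YP .$$

If $n\ge k$, use $P=Q+(n-k)$ and $n(n\kappa\Pi-k\Sigma)=\kappa(k-v)(k-v')-k^2Q$. These give

$$\frac UQ=F+\frac{n-k}n\cdot\frac{\kappa(k-v)(k-v')}Q .$$

In both cases the term added to $F$ is a positive kernel. Since $P/d$, $Q/d$ and $1/d$ are positive, it suffices to prove $F/d\succeq0$.

*Step 2: completing squares.* Expanding verifies the identity

$$F=(k-n\Pi)\,\frac{(m-2u)(m-2u')}m+\Pi\Big[\frac nm\Big(2u-\frac{3m}2\Big)\Big(2u'-\frac{3m}2\Big)+h\Big],$$

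where

$$h=\kappa(1+n)+\max(n,k)-\frac{4k}m-\frac{5nm}4 .$$

By (10), $F/d\succeq0$ provided $h\ge0$.

*Step 3: the sign of $h$.* If $n\le k$, then $h=1-2k+n(k-\tfrac14)$. For $\tfrac14\le k\le\tfrac12$ both $1-2k$ and $n(k-\tfrac14)$ are nonnegative. For $k<\tfrac14$ we have $h\ge\tfrac12-\tfrac1{16}$.

If $n=k+x$ with $x\ge0$, then $nm=k+(1-k)x$, and

$$nm\,h=k\Big(1-\frac{9k}4+k^2\Big)+(1-2k)\Big(1-\frac k2+\frac{k^2}2\Big)x+\frac34(1-k)(1+3k)\,x^2 .$$

All three coefficients are nonnegative for $k\le1/2$.

Thus $\mathcal H$ increases with $n$ in the order $\succeq$. The range $(0,\min(1,k/n))$ of $u$ does not grow with $n$. So $n/V=\langle\mathcal H\rangle$ is nondecreasing. Finally, $V/n$ is analytic on $(0,\infty)$ and goes from $k/\kappa$ to $0$, so it is strictly decreasing. ∎

#### Proof of Theorem 3

If $\min(n,k)\ge1$, then $V(n,k)=1$ and there is nothing to prove. Otherwise $\min(\tilde n,\tilde k)\le\min(n,k)<1$, and (2) applies to both datasets on the smaller interval. There, by Lemma 4,

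$$\tilde{\mathcal R}-\mathcal R=nk\,(\tilde s-s)\,\frac{v(1-v)\,v'(1-v')}{\Delta\,\tilde\Delta}\succeq0 .$$

Hence $1-V(\tilde n,\tilde k)\ge1-V(n,k)$. ∎

#### Proof of Proposition 1

Let $n=k=x=1-\varepsilon$. The roots are $r_-=1$ and

$$r_0,\,r_+=\tfrac12\big(1+4x\mp\sqrt{1+8x}\big),$$

so $r_0=1-O(\varepsilon)$ and $r_+=4-O(\varepsilon)$. Also $2r^3-sr^2+x^2=(r-x)(2r^2-r-x)$. With $r=1+t$, formula (1) becomes

$$\frac1{1-V}=\frac1{2\pi x^2}\int_0^{r_+-1}\frac{\varepsilon+3t+2t^2}{(t+\varepsilon)^3}\sqrt{\frac{t\,(t+1-r_0)(r_+-1-t)}{1+t}}\;dt .$$

The integrand is $O(1/\varepsilon)$ for $t\le\varepsilon$ and $O(1)$ for $t\ge1$. In between it equals $\frac{3\sqrt3}t\big(1+O(t+\varepsilon/t)\big)$. Integrating proves the first claim.

For the second, note that $(s-2v)/(nk)$ is decreasing in each of $n$ and $k$ when $v\in I$. For $n,k<1$ it is therefore at least $3-2v$. The risk of a single ridge regression satisfies

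$$\mathcal R(v,v)=\frac{(1-v)^2}{1-v^2(s-2v)/(nk)}\ge\frac{(1-v)^2}{1-3v^2+2v^3}=\frac1{1+2v}>\frac13 .\qquad∎$$
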